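\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathbb A}
\newcommand{\Hb}{\mathcal H}
\newcommand{\Pc}{\mathcal P}
\newcommand{\En}{\mathcal E}
\newcommand{\dif}{\mathrm d}
\newcommand{\vs}{\varsigma}
\newcommand{\bd}{\boldsymbol\delta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Traces of products of Toeplitz operators and inverses]{Sharp Error Bounds and Asymptotes for Traces of Products of Toeplitz Operators with Power Singularities and Their Inverses}
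\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $\tr\prod_{j=1}^nW_T(g_j)W_T(f_j)^{-1}$, where $W_T$ denotes a Toeplitz matrix or a truncated Wiener--Hopf operator. The symbols are scalar, have an integrable power singularity or a power zero at the origin, and satisfy the matching bound on one derivative. In continuous time they also satisfy a growth condition at infinity. First, we prove a Christoffel--Darboux formula for the inverse, with an estimate on every frequency scale down to $1/T$. Second, we use it to show that the error of the Grenander--Szeg\H{o} approximation is $O(T^\gamma\log^\nu T)$, where $\gamma$ and $\nu$ come from an explicit maximum over the subsets of a cycle. For $n\ge2$, the exponent $\gamma$ is best possible over the symbols with the given powers. So is $\nu$, under a restriction that always holds when no inverse occurs. For $n\ge2$ we also find the necessary and sufficient condition on the powers for the trace always to have an asymptote $cT+C+o(1)$. The asymptote found by Chen and Gu for the fractional Ornstein--Uhlenbeck process is one instance. As an application we obtain Berry--Ess\'een bounds for Gaussian quadratic functionals built from such symbols, in a range of powers where the limit is normal.
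\end{abstract}
\maketitle

\section{Introduction}

Everything below is proved both in discrete time, where the frequency domain is $\A=\T=\R/2\pi\Z$ and $T$ is an integer, and in continuous time, where $\A=\R$. We write $|x|$ for the distance from $x\in\A$ to $0$, and $\mu(\dif x)=\dif x/2\pi$. The paper has two goals. The first is to find the true order of the error in the trace approximation for symbols with a power singularity at the origin, and to decide when the trace has an asymptote as a function of $T$. The second is a formula for the inverse of a truncated Toeplitz operator, on which the first rests. A Berry--Ess\'een bound follows.

Let $W_T(h)$ be the matrix on $\{0,\dots,T-1\}$, or the operator on $L^2[0,T]$, with kernel $\hat h(t-s)$, where $\hat h(t)=\int e^{-itx}h\,\dif\mu$. For complex symbols $g_j$ and positive symbols $f_j$, indexed by the cycle $\Z_n$, put
\begin{equation}\label{trace}
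\tau_T=\tr\prod_{j=1}^nW_T(g_j)W_T(f_j)^{-1},\qquad
R_T=\tau_T-T\int_\A\prod_{j=1}^n\frac{g_j}{f_j}\,\dif\mu .
\end{equation}
Since $W_T(1)=I$, every product of such operators and inverses has this form. Notation \ref{not} gives the meaning of $\tau_T$ when the operators are unbounded. Cumulants of quadratic functionals of stationary Gaussian processes, and of their likelihoods, are traces of this kind.

Let $w_{\beta,\tilde\beta}(x)$ equal $|x|^{-\beta}$ for $|x|\le1$ and $|x|^{\tilde\beta}$ for $|x|\ge1$. We assume that the symbols are locally Lipschitz on $\A\setminus\{0\}$ and that
\begin{equation}\label{H}
|g_j|+|x||g_j'|\le Cw_{\beta_j,\tilde\beta_j},\qquad
f_j\asymp w_{\alpha_j,\tilde\alpha_j},\qquad |x||f_j'|\le Cf_j,\qquad \alpha_j,\beta_j<1 .
\end{equation}
Exponents with a tilde play no role on $\T$. The integral in \eqref{trace} converges at the origin if $a:=\sum_j(\beta_j-\alpha_j)<1$.

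Our starting point is the work of Chen and Gu \cite{CG} on the least squares estimator for the fractional Ornstein--Uhlenbeck process. Let $\mathfrak H$ be the Hilbert space of fractional Brownian motion with Hurst index $H<\frac12$, and let $\Psi_T(t,s)=e^{-\theta|t-s|}1_{[0,T]^2}(t,s)$. By the Fourier formula for the inner product of $\mathfrak H$,
\begin{equation}\label{fou}
\begin{gathered}
\|\Psi_T\|_{\mathfrak H^{\otimes2}}^2=\tr\big(W_T(g_1)W_T(g_2)\big)^2,\\
g_1=\Gamma(2H+1)\sin(\pi H)|x|^{1-2H},\qquad g_2=\frac{2\theta}{\theta^2+x^2}.
\end{gathered}
\end{equation}
For this trace, $R_T=o(T)$ is proved in \cite{HNZ} and $R_T=O(T^{2H})$ in \cite{CL}. Chen and Gu show that $R_T$ converges, so that the trace has an asymptote, and they deduce a Berry--Ess\'een bound of order $T^{-1/2}$. Their proof is a long computation with the exponential kernel, and they ask for a simpler method.

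The general problem goes back to Grenander and Szeg\H{o} \cite{GrS}. In the survey \cite{GST}, the questions whether $R_T=o(T)$, and at what rate, are Problems (A) and (B). For smooth symbols a bounded error is classical \cite{Kac,Tan}. For power singularities in discrete time, without inverses and with exponents that alternate between two values, Fox and Taqqu \cite{FT} proved $R_T=o(T)$. Lieberman and Phillips \cite{LP} stated the bound $O(T^{\max(a,0)+\varepsilon})$ for that case. A gap in their argument was found in \cite{GS}, and Takabatake \cite{Tak} supplied a proof. For unequal positive exponents, \cite[Theorem 2.3]{GST} gives $O(T^{1-(1-a)/n+\varepsilon})$. Continuous-time results for products without inverses are collected in \cite[Section 3]{GST}. With inverses, Dahlhaus \cite{Dah} proved $R_T=o(T)$ in discrete time when the $f_j$ share one exponent and the $g_j$ another, in a restricted range. See \cite{LRR,CM} for extensions, and \cite{RS} for expansions with $n=1$.

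These results suggest the following guess:
\begin{center}
the order of $R_T$ depends only on $a$, and there is an asymptote when $a<0$.
\end{center}
The guess is false. On $\T$ take $g=|1-e^{ix}|^{-\beta}$ with $\frac23<\beta<1$, and $h=|1-e^{ix}|^2$. The matrix $W_T(h^2)-W_T(h)^2$ has the entry $1$ at both ends of its diagonal and is zero elsewhere. As $\hat g(t)\ge c(1+|t|)^{\beta-1}$,
\[
\tr W_T(g)^3W_T(h^2)-\tr W_T(g)^3W_T(h)^2=2[W_T(g)^3]_{00}\ge cT^{3\beta-1}.
\]
The two traces have the same main term and $a=3\beta-4<0$, yet they differ by much more than $T$. The order of the factors has to be taken into account.

To do so, define for $S\subseteq\Z_n$
\begin{equation}\label{energy}
b_j=\beta_j-\frac{\alpha_{j-1}+\alpha_j}2,\qquad
\En(S)=\sum_{j\in S}b_j-\#\{j\in S:\ j+1\notin S\}.
\end{equation}
Thus $\En(\emptyset)=0$, $\En(\Z_n)=a$, and any other set pays one unit for each of its arcs. Let
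\[
\gamma=\max_S\En(S),\qquad
\nu=\max\{m:\ \text{there are }S_0\subsetneq\dots\subsetneq S_m\text{ with all }\En(S_l)=\gamma\}.
\]
Define $\tilde b_j$ and $\tilde\En$ in the same way from the exponents at infinity. On $\R$ we require
\begin{equation}\label{infty}
\tilde\En(\Z_n)<-1,\qquad \tilde\En(S)<0\quad\text{for all }S\ne\emptyset .
\end{equation}
This holds, for example, if there are no inverses and all $\tilde\beta_j<-1$. It also admits growing symbols such as $g_1$ in \eqref{fou}.

\begin{theorem}\label{upper}
Assume \eqref{H} and $a<1$, and on $\R$ also \eqref{infty}. Then, for large $T$,
\[
|R_T|\le CT^\gamma(\log T)^\nu .
\]
Moreover $R_T$ has a finite limit, so that $\tau_T$ has an asymptote, if
\begin{equation}\label{crit}
\En(S)<0\quad\text{for all }S\ne\emptyset .
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
Let $n\ge2$ and let the exponents be as in Theorem \ref{upper}. Take $f_j=|1-e^{ix}|^{-\alpha_j}$ on $\T$, and $f_j=|x|^{-\alpha_j}(1+x^2)^{(\alpha_j+\tilde\alpha_j)/2}$ on $\R$. Let $R_T^*$ be the supremum of $|R_T|$ over all $g_j$ with $|g_j|+|x||g_j'|\le w_{\beta_j,\tilde\beta_j}$.
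\begin{enumerate}
\item For large $T$, $R_T^*\ge cT^\gamma$. If all $\alpha_j>-1$, this remains true when the supremum is restricted to real even $g_j$.
\item If all $b_j<1$, then $R_T^*\ge cT^\gamma(\log T)^\nu$ for large $T$.
\item If \eqref{crit} fails, there are $g_j$ satisfying \eqref{H} and independent of $T$ for which $R_T$ is unbounded.
\end{enumerate}
\end{theorem}

For the products usually considered, the guess is correct and the loss of $T^\varepsilon$ disappears.

\begin{corollary}\label{cor}
In Theorem \ref{upper}, suppose that all $b_j\ge0$, or that all $b_j\le0$, or that $n$ is even and the $b_j$ alternate between two values less than $1$. Then
\[
R_T=C+o(1)\ \text{ if }a<0,\qquad R_T=O(\log T)\ \text{ if }a=0,\qquad R_T=O(T^a)\ \text{ if }0<a<1 .
\]
\end{corollary}

\begin{remark}
\begin{enumerate}
\item In \eqref{fou} the $b_j$ alternate between $2H-1$ and $0$, and the $\tilde b_j$ between $1-2H$ and $-2$. Condition \eqref{infty} follows from \eqref{proper} below. So the asymptote of \cite{CG} is a case of Corollary \ref{cor}, and it does not depend on the exponential form of the kernel.
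\item Without inverses, $b_j=\beta_j<1$, so the worst-case order is exactly $T^\gamma\log^\nu T$ for all admissible exponents and $n\ge2$. For instance, take $p$ factors with exponent $\beta\in(0,1)$ followed by $p$ factors with exponent $-\beta$. The order is $\log T$, $\log^2T$ or $T^{p\beta-1}$ according as $p\beta<1$, $p\beta=1$ or $p\beta>1$.
\item By the uniform boundedness principle, no rate smaller than those in Theorem \ref{lower} holds for all fixed symbols. In particular, Problem (A) has a positive answer on the class \eqref{H} if $\gamma<1$, and a negative one if $\gamma>1$. Particular symbols may have a smaller error.
\end{enumerate}
\end{remark}

We turn to the application. Let $X$ be a centred real stationary Gaussian process with covariance $\hat g_1$. On $\R$ it may be a generalized process, such as fractional noise. Let $Q_T$ be the centred version of
\[
\big\langle W_T(f)^{-1}X,\;W_T(g_2)W_T(f)^{-1}X\big\rangle .
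\]
On $\R$ this is a double Wiener integral, constructed in Section \ref{main}. The choice $f=1$ gives the Toeplitz quadratic functionals. The choice $f=g_1$, $g_2=\partial_\theta g_1$ gives twice the exact score.

\begin{theorem}\label{BE}
Let $g_1\ge0$, $g_2$ and $f_1=f_2=f$ be real and even and satisfy \eqref{H}. Suppose that $b_1,b_2<1$ and $d:=b_1+b_2<\frac12$. On $\R$ suppose also that $\tilde b_1,\tilde b_2<1$ and $\tilde b_1+\tilde b_2<-\frac12$. If $\sigma^2:=2\int(g_1g_2/f^2)^2\dif\mu>0$ and $Z$ is standard normal, then for large $T$
\[
d_{\rm TV}\big(Q_T/(\sigma\sqrt T),\,Z\big)\le CT^{-\min(1/2,\;1-2d)} .
\]
\end{theorem}

\begin{remark}
For the symbols \eqref{fou} and $f=1$, $Q_T$ is the double integral of $\Psi_T$, which governs the error of the least squares estimator. The rate is $T^{-1/2}$ for $H\le\frac58$ and $T^{4H-3}$ for $\frac58<H<\frac34$; compare \cite{CG,CKL}. Earlier bounds for Toeplitz functionals are in \cite{NP09}, under $L^p$ conditions, and in \cite{BBE}, for the Wasserstein distance in discrete time.
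\end{remark}

We now state the two tools. Neither requires power behaviour.

\begin{notation}\label{not}
Fix $M\ge2$. A \emph{weight} is a positive locally Lipschitz function $v$ on $\A\setminus\{0\}$ with
\begin{equation}\label{weight}
|x||v'(x)|\le Mv(x),\qquad v(-x)\le Mv(x),\qquad \int_{|x|\le1/T}v\,\dif x\le\frac MT\,v(1/T).
\end{equation}
Under \eqref{H}, $f_j$ and $w_{\beta_j,\tilde\beta_j}$ are weights with $M$ independent of $T\ge1$.

On $\T$, let $\Pc_T$ be the span of $e^{itx}$, $t=0,\dots,T-1$, and put $\vs(z)=1-e^{iz}$. On $\R$, let $\Pc_T$ consist of the functions $\int e^{itx}\phi(t)\dif t$ with $\phi\in C_c^\infty(0,T)$, and put $\vs(z)=-iz$. For a weight $f$, let $\Hb_T(f)$ be the closure of $\Pc_T$ in $L^2(f\mu)$, with norm $\|\cdot\|_f$. It has a reproducing kernel $k$ (Lemma \ref{outer}). We write $k_j$ when $f=f_j$.

If $W_T(f)$ is bounded and invertible, as it always is on $\T$, then $k$ is the kernel of $W_T(f)^{-1}$ in the frequency variables. Hence
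\begin{equation}\label{def}
\tau_T=\int_{\A^n}\prod_{j=1}^ng_j(x_j)\,k_j(x_j,x_{j+1})\,\mu(\dif x_j).
\end{equation}
On $\R$ we take \eqref{def} as the definition for compactly supported $g_j$. In general we multiply the $g_j$ by compactly supported cut-offs $\chi$ that equal $1$ on intervals exhausting $\R$, with $|\chi|+|x||\chi'|$ uniformly bounded, and pass to the limit. This is the ordinary trace when the $g_j$ are integrable and the $f_j$ are bounded above and below.
\end{notation}

\begin{proposition}\label{CD}
Let $f$ be a weight, and let $D$ be an outer function in the upper half-plane with $|D|^2=f$ on the real line. For $T\ge T_0(M)$ there is a function $E$ on $\A$ such that
\begin{gather}
k(x,y)=\frac{E(x)\overline{E(y)}-e^{iT(x-y)}\overline{E(x)}E(y)}{\vs(x-y)}\qquad(x\ne y),\label{cd}\\
\int_{|x|\le\delta}|DE-1|^2\dif x\le C\delta\,(T\delta)^{-1/2}\qquad(\delta\ge1/T),\label{szego}
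\end{gather}
and $|E(x)|^2\le C/f(1/T)$ for $|x|\le4/T$. The constant $C$ depends only on $M$.
\end{proposition}

\begin{proposition}\label{general}
Let $f_j,v_j$ be weights, let $g_j$ be locally Lipschitz on $\A\setminus\{0\}$ with $|g_j|+|x||g_j'|\le v_j$, and put
\[
r_j=\frac{v_j}{\sqrt{f_{j-1}f_j}},\qquad
Z_T=\int\prod_{j=1}^n\frac{r_j(x_j)\,\dif x_j}{x_j+x_{j+1}},
\]
where each $x_j$ runs over $(1/T,\pi)$ on $\T$ and over $(1/T,\infty)$ on $\R$. On $\R$ assume that $Z_T$ and $\int_1^\infty\prod_jr_j\,\dif x$ are finite. Then for $T\ge T_0(n,M)$ the trace $\tau_T$ exists, and
\begin{equation}\label{genbound}
\Big|\tau_T-T\int_{|x|>1/T}\prod_j\frac{g_j}{f_j}\,\dif\mu\Big|\le C(n,M)\,Z_T .
\end{equation}
If the functions and $M$ do not depend on $T$ and $\sup_TZ_T<\infty$, then the difference in \eqref{genbound} converges as $T\to\infty$.
\end{proposition}

\begin{remark}
\begin{enumerate}
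\item The algebraic form \eqref{cd} is the classical formula of Christoffel--Darboux and de Branges \cite{dB}, and $DE\to1$ in mean square is Szeg\H{o}'s theorem. What is needed here is \eqref{szego} on all scales under \eqref{weight} alone. Related estimates are those of Badkov \cite{Bad} for generalized Jacobi weights, and the local entropy bounds of Bessonov and Denisov \cite{BD}.
\item Since the constant depends only on $n$ and $M$, \eqref{genbound} covers logarithmic factors, such as those produced by differentiation in $H$. It also covers symbols that change with $T$.
\end{enumerate}
\end{remark}

Section \ref{prelim} proves Proposition \ref{CD}. Section \ref{main} proves Proposition \ref{general} and the theorems, using two lemmas from the appendix, Section \ref{app}. The positive constants $c,C$ do not depend on $T$ and may change at each occurrence.

\section{Preliminaries and proof of the formula for the inverse}\label{prelim}

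\subsection{Preliminaries}
In this section constants depend only on $M$. Every weight satisfies
\begin{equation}\label{poly}
v(x)/v(y)\le M\max\big(|x|/|y|,\,|y|/|x|\big)^M .
\end{equation}
Let $H^2\subset L^2(\mu)$ be the Hardy space. Its reproducing kernel is $1/\vs(z-\bar z')$. On $\T$ we regard functions on the disc as periodic functions on the upper half-plane. Since $D$ is outer, $F\mapsto DF$ maps $\Hb_T(f)$ isometrically into $H^2$. The \emph{reflection} $F(z)\mapsto e^{iT'z}\overline{F(\bar z)}$, with $T'=T-1$ on $\T$ and $T'=T$ on $\R$, is an antilinear isometry of $\Pc_T$ onto itself.

\begin{lemma}\label{outer}
Let $s,\rho>0$, with $s\le2$ and $\rho\le1$ on $\T$. Then
\begin{align}
|D(x+is)|^2&\asymp f(|x|\vee s),\label{D1}\\
|D(x)/D(x+is)-1|&\le C(s/|x|)^{3/4}&&(|x|\ge s),\label{D2}\\
|F(z)|^2&\le\frac{Ce^{2T\rho}}{\rho f(\rho)}\|F\|_f^2&&(F\in\Pc_T,\ |z|\le\rho/2).\label{eval}
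\end{align}
In particular $\Hb_T(f)$ is a reproducing kernel space of entire functions. For $A\ge1$ and $T\ge2A$,
\begin{equation}\label{nik}
k(x,x)\le C_A\,T/f(1/T)\qquad(|x|\le A/T).
\end{equation}
\end{lemma}

\begin{proof}
For a real constant $c_0$ let $J=\int_\A|\log f(t)-c_0|\,(|t-x|^2+s^2)^{-1}\dif t$. The Poisson and Schwarz formulas give
\[
\big|\log|D(x+is)|^2-c_0\big|\le CsJ,\qquad |(\log D)'(x+is)|\le CJ .
\]
If $s\ge|x|$, take $c_0=\log f(s)$. Then \eqref{poly} gives $J\le C/s$. If $s\le|x|$, take $c_0=\log f(x)$. We use $|\log f(t)-c_0|\le C|t-x|/|x|$ for $|t-x|\le|x|/2$, and \eqref{poly} elsewhere, to get $J\le C|x|^{-1}\log(2|x|/s)$. This proves \eqref{D1}, and integration in $s$ proves \eqref{D2}.

For $\operatorname{Im}z>0$ we have $|D(z)F(z)|^2\le\|F\|_f^2/\vs(z-\bar z)$. By \eqref{D1} and reflection,
$|F(z)|^2\le Ce^{2T\rho}\|F\|_f^2/(f(\rho)|\operatorname{Im}z|)$ on the circle $|z|=\rho$. Since $|\operatorname{Im}z|^{-1/2}$ is integrable on this circle, Cauchy's formula gives \eqref{eval}. Taking $\rho=2A/T$ gives \eqref{nik}.
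\end{proof}

\subsection{The formula for the inverse}
For $w=i\eta$ with $\eta>0$, put $s_w(z)=\vs(z-\bar w)$ and $\sigma_w=\sqrt{s_w(w)}/s_w$. This is the normalized kernel of $H^2$ at $w$. On $\T$ we always take $\eta\le1$. In both settings $|\sigma_w(x)|^2\asymp\eta/(\eta^2+|x|^2)$.

\begin{lemma}\label{jackson}
If $N:=T\eta\ge1$, then $\dist(\sigma_w,D\Hb_T(f))\le CN^{-1/4}$.
\end{lemma}

\begin{proof}
Fix an integer $p\ge2M$. Put $\vartheta=1/(2M+2)$, $y=N^\vartheta/T\le\eta$, and
\[
q(z)=\Big(\frac{\vs(iN\eta)}{\vs(z+iN\eta)}\Big)^p,\qquad F_1(z)=\frac{\sigma_w(z)q(z)}{D(z+iy)} .
\]
On the real line $|q|\le1$ and $|q-1|\le p|x|/(N\eta)$, so $\|\sigma_w(q-1)\|^2\le C/N$. By \eqref{D1}, \eqref{D2}, \eqref{weight} and \eqref{poly},
\[
\int|\sigma_w|^2\Big|\frac{D(x)}{D(x+iy)}-1\Big|^2\dif x
\le\frac C\eta\Big(y+\int_{|x|\le y}\frac{f(x)}{f(y)}\dif x\Big)\le\frac{Cy}\eta(Ty)^M=CN^{-1/2}.
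\]
Hence $\|DF_1-\sigma_w\|\le CN^{-1/4}$.

The function $F_1$ is analytic for $\operatorname{Im}z>-y$. For $x=\operatorname{Re}z$ and $|\operatorname{Im}z|\le y/2$ we have $|q(z)|\le CN^p(1+|x|/\eta)^{-p}$. Together with \eqref{D1} and \eqref{poly}, this gives
\[
|F_1(z)|\le G(x):=CN^{p+M}(\eta f(\eta))^{-1/2}(1+|x|/\eta)^{-M}.
\]
As $1/D(\cdot+iy)$ is outer, $F_1\in H^2$. Choose a Schwartz function $\varrho$ whose Fourier transform equals $1$ near $0$ and vanishes outside $[-\frac12,\frac12]$, and set
\[
F(x)=\int_\R F_1(x-u/T)\varrho(u)\,\dif u .
\]
The spectrum of $F$ lies in $[0,T/2]$ and $|F|\le CG$, so $F\in\Hb_T(f)$. To see this on $\R$, multiply $F$ by the transforms of an approximate identity in $C_c^\infty(0,T/2)$ and use dominated convergence.

All moments of $\varrho$ of positive order vanish, and $1/T\le\eta$. Taylor's formula and Cauchy's estimates therefore give $|F-F_1|\le C_l(Ty)^{-l}G$ for every $l$. Since $\int(1+|x|/\eta)^{-2M}f\,\dif x\le CN^M\eta f(\eta)$, we obtain $\|F-F_1\|_f\le C_lN^{p+2M-\vartheta l}$. This is at most $C/N$ for a suitable $l$.
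\end{proof}

\noindent{\bf Proof of Proposition \ref{CD}.}
Put
\[
\kappa(z,z')=\vs(z-\bar z')D(z)\overline{D(z')}k(z,z'),\qquad
E_w(z)=\frac{s_w(z)\overline{D(w)}\,k(z,w)}{\sqrt{\kappa(w,w)}},
\]
and $E_w^\#(z)=e^{iTz}\overline{E_w(\bar z)}$.

\textbf{Step 1.} We follow de Branges' argument to obtain a formula for each $w$. Let $B(z)$ be $(e^{iz}-e^{-\eta})/(1-e^{-\eta}e^{iz})$ on $\T$, and $(z-w)/(z-\bar w)$ on $\R$. Multiplication by $B$ maps $\{F\in\Pc_T:F(\bar w)=0\}$ isometrically onto $\{F\in\Pc_T:F(w)=0\}$. The reproducing kernels of the closures are therefore related by
\[
k(z,z')-\frac{k(z,w)k(w,z')}{k(w,w)}
=B(z)\overline{B(z')}\Big(k(z,z')-\frac{k(z,\bar w)k(\bar w,z')}{k(\bar w,\bar w)}\Big).
\]
We have $1-B(z)\overline{B(z')}=\vs(z-\bar z')\sigma_w(z)\overline{\sigma_w(z')}$. The reflection exchanges the normalized kernels at $w$ and $\bar w$, up to a unimodular factor. Also $s_wB$ equals $e^{iz}\overline{s_w(\bar z)}$ on $\T$ and $-\overline{s_w(\bar z)}$ on $\R$. It follows that
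\begin{equation}\label{cdw}
\vs(z-\bar z')k(z,z')=E_w(z)\overline{E_w(z')}-E_w^\#(z)\overline{E_w^\#(z')} .
\end{equation}

\textbf{Step 2.} We compare $w=i\eta$ with $w'=2i\eta$. The function $(1-\kappa(z,z'))/\vs(z-\bar z')$ is the reproducing kernel of $H^2\ominus D\Hb_T(f)$. Lemma \ref{jackson} thus shows that $\kappa(w,w)$, $\kappa(w,w')$ and $\kappa(w',w')$ are all $1+O(N^{-1/2})$, and that
$\int|\kappa(x,w)-1|^2|\sigma_w|^2\dif\mu\le CN^{-1/2}$. Let $N\ge N_0(M)$. Since $DE_w=\kappa(\cdot,w)/\sqrt{\kappa(w,w)}$,
\begin{equation}\label{onescale}
\int_{|x|\le4\eta}|DE_w-1|^2\dif x\le C\eta N^{-1/2}.
\end{equation}
Now put $z'=w'$ in \eqref{cdw}. This gives $E_{w'}=c_1E_w+c_2E_w^\#$, where
\[
c_1=\frac{\kappa(w,w')}{\sqrt{\kappa(w,w)\kappa(w',w')}}=1+O(N^{-1/2}).
\]
Putting also $z=w'$ gives $|c_1|^2-|c_2|^2=1$, so $c_2=O(N^{-1/4})$. On the real line $|E_w^\#|=|E_w|$, and therefore
\[
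|E_{2i\eta}(x)-E_{i\eta}(x)|\le C(T\eta)^{-1/4}|E_{i\eta}(x)|\qquad\text{for every }x\in\A .
\]

\textbf{Step 3.} These relative errors are summable over $\eta\in2^\Z$, $\eta\ge N_0/T$. Let $E$ be $E_{i\eta}$ with $\eta=1$ on $\T$, and the pointwise limit of $E_{i\eta}$ along dyadic $\eta\to\infty$ on $\R$. Then \eqref{cd} holds, and $|E-E_{i\eta}|\le C(T\eta)^{-1/4}|E_{i\eta}|$ for every admissible dyadic $\eta$. For \eqref{szego} we may assume $\delta\le\pi$ on $\T$. Choose such an $\eta$ with $\delta/4\le\eta\le C\delta$ and apply \eqref{onescale}. For the last assertion choose $\eta\asymp1/T$, and combine $|E_w(x)|^2\le|s_w(x)|^2k(x,x)/s_w(w)$ with \eqref{nik}.\hfill$\Box$

\section{Proofs of the main results}\label{main}

Let $\Pi_j$ be the orthogonal projection of $L^2(\mu)$ onto $\sqrt{f_j}\,\Hb_T(f_j)$. Its kernel is $\sqrt{f_j(x)}\,k_j(x,y)\sqrt{f_j(y)}$. For positive $\bd=(\delta_1,\dots,\delta_n)$ put
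\[
\Theta(\bd)=\prod_j\frac{\delta_j}{\delta_j\vee\delta_{j+1}}=\prod_j\Big(\frac{\delta_j\wedge\delta_{j+1}}{\delta_j\vee\delta_{j+1}}\Big)^{1/2}.
\]

\noindent{\bf Proof of Proposition \ref{general}.}

\textbf{Step 1.} We decompose the symbols dyadically. Let $\delta_*$ be the power of $2$ in $[1/T,2/T)$. Let $\delta$ run over the powers of $2$ with $\delta\ge\delta_*$, and with $\delta\le4$ on $\T$. Take a smooth decreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi_{\delta_*}=\chi(|x|/\delta_*)$, and $\chi_\delta=\chi(|x|/\delta)-\chi(2|x|/\delta)$ for $\delta>\delta_*$. These functions sum to $1$. They are supported in
\[
I_{\delta_*}=\{|x|\le2\delta_*\},\qquad I_\delta=\{\delta/2\le|x|\le2\delta\}.
\]
Let $R(\bd)$ be the difference in \eqref{genbound} for the symbols $g_j\chi_{\delta_j}$. We claim that
\begin{equation}\label{block}
|R(\bd)|\le C\,\Theta(\bd)\prod_jr_j(\delta_j).
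\end{equation}

\textbf{Step 2.} Suppose that $\max\delta_j\le8^n\min\delta_j$, so that $\Theta\asymp1$. Let $A_0$ be the constant of Lemma \ref{local} for $A=2\cdot8^n$. If $T\min\delta_j\ge A_0$, apply part (a) of that lemma to
\[
\psi_j=\frac{c\,g_j\chi_{\delta_j}}{r_j(\delta_j)\sqrt{f_{j-1}f_j}} .
\]
Otherwise all supports lie in $\{|x|\le C/T\}$. There $|k_j|\le CT/f_j(1/T)$ by \eqref{nik}, and the integral of $|g_j|$ is at most $Cv_j(1/T)/T$. So both terms of $R(\bd)$ are $O(\prod_jr_j(1/T))$.

\textbf{Step 3.} Suppose that $\max\delta_j>8^n\min\delta_j$. Then the main term vanishes. Let $K_j$ be the operator with kernel
\[
1_{I_{\delta_j}}(x)\sqrt{v_j(x)}\;k_j(x,y)\;\sqrt{v_{j+1}(y)}\,1_{I_{\delta_{j+1}}}(y),
\quad\text{and let}\quad
n_j^2=\frac{v_j(\delta_j)v_{j+1}(\delta_{j+1})}{f_j(\delta_j)f_j(\delta_{j+1})}.
\]
Then $R(\bd)$ is the trace of a product of the $K_j$ and of multipliers bounded by $1$. Moreover $\prod n_j=\prod r_j(\delta_j)$.

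For any weights $f,v$, the restriction map $\Hb_T(f)\to L^2(I_\delta,v\mu)$ has squared norm at most $Cv(\delta)/f(\delta)$. This follows from \eqref{poly} if $\delta>\delta_*$, and from \eqref{nik} if $\delta=\delta_*$. As $K_j$ is one such map composed with the adjoint of another, $\|K_j\|\le Cn_j$.

In the same two cases, Proposition \ref{CD} gives $\int_{I_\delta}|E|^2v\,\dif x\le C\delta\,v(\delta)/f(\delta)$. If $\delta_j$ and $\delta_{j+1}$ differ by a factor of at least $8$, then $|\vs(x-y)|\ge c(\delta_j\vee\delta_{j+1})$ on the support of the kernel. So \eqref{cd} yields
\begin{equation}\label{HS}
\|K_j\|_{\rm HS}\le Cn_j\Big(\frac{\delta_j\wedge\delta_{j+1}}{\delta_j\vee\delta_{j+1}}\Big)^{1/2}.
\end{equation}
There is such a $j$ on each of the two arcs of $\Z_n$ that join a smallest scale to a largest one. Use \eqref{HS} for all such $j$, and the operator norm for the others. This proves \eqref{block}.

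\textbf{Step 4.} By \eqref{poly},
\begin{equation}\label{Zsum}
\sum_{\bd}\Theta(\bd)\prod_jr_j(\delta_j)\asymp Z_T .
\end{equation}
On $\R$, \eqref{block} holds uniformly in the cut-offs of Notation \ref{not}, and each block is eventually unaffected by them. Dominated convergence gives the existence of $\tau_T$, and summation gives \eqref{genbound}.

Finally, suppose that $\sup_TZ_T<\infty$. Then the series \eqref{Zsum} converges without the restriction $\delta_j\ge\delta_*$. The blocks with some $\delta_j=\delta_*$ therefore contribute $o(1)$. Every other block has symbols independent of $T$, and converges by Lemma \ref{local}(b). Dominated convergence completes the proof.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{upper} and Corollary \ref{cor}.}
Apply Proposition \ref{general} with $v_j=Cw_{\beta_j,\tilde\beta_j}$. By Lemma \ref{count}, $Z_T\le CT^\gamma\log^\nu T$. The part of the main term with $|x|\le1/T$ is $O(T^a)$, and $a=\En(\Z_n)\le\gamma$. Under \eqref{crit} we have $\gamma=\nu=0$ and $a<0$, so $R_T$ converges.

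For the corollary it suffices to check that
\begin{equation}\label{proper}
\En(S)<\max(a,0)\qquad(S\ne\emptyset,\Z_n).
\end{equation}
This is clear if the $b_j$ have one sign. In the alternating case, an arc of length $l$ contributes less than $\lfloor l/2\rfloor(b_1+b_2)$ to $\En(S)$, because $b_1,b_2<1$. The integers $\lfloor l/2\rfloor$ add up to at most $n/2$, and \eqref{proper} follows. This argument does not use $a<1$, and it applies equally to $\tilde\En$.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{lower}.}

\textbf{Step 1.} We choose test symbols for one configuration of scales. Fix an ordered partition of $\Z_n$ into at least two nonempty classes. Let $\delta_j$ be constant on classes and increase with the class. Assume that consecutive terms of the list formed by $1/T$, the distinct scales and $1$ increase by a factor of at least $\Lambda$. A \emph{run} is a maximal arc of $\Z_n$ contained in one class. It is \emph{long} if it has at least two elements.

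Let $\varphi\ge0$ be smooth, nonzero and supported in $\{1\le|x|\le2\}$, and let $1\le\lambda\le\Lambda/4$. Put $\psi_j(x)=\varphi_j(x/\delta_j)$, where $\varphi_j=\varphi$ except at the two ends of a long run. We use one of two choices.
\begin{itemize}
\item[(E)] $\varphi$ is even, and $\varphi_j=2\cos(\lambda x)\varphi$ at both ends of a long run.
\item[(O)] $\varphi$ is supported in $[1,2]$. At the first index of a long run $\varphi_j=e^{-i\lambda x}\varphi$, and at the last $\varphi_j=e^{i\lambda x}\varphi$.
\end{itemize}
Suppose that we use (O) and there are two classes or a long run, or that we use (E), there are two classes and all $\alpha_j>-1$. We claim that, if $\lambda$ and then $\Lambda$ are large enough,
\begin{equation}\label{oneconf}
\operatorname{Re}\Big(\bar\zeta\,\tr\prod_j\psi_j\Pi_j\Big)\ge c\,\Theta(\bd),
\end{equation}
where the unimodular number $\zeta$ depends only on the ordered partition.

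\textbf{Step 2.} We prove \eqref{oneconf}. The outer function of $f_j$ is $D_j=\vs^{-\alpha_j/2}$, multiplied on $\R$ by a factor that tends to $1$ at the origin. Hence $|D_j|/D_j-u_j\to0$ as $x\to0$, where $u_j(x)=e^{-i\pi\alpha_j\operatorname{sgn}(x)/4}$.

Let $j$ be the last index of a run, and restrict $\Pi_j$ to the supports of $\psi_j$ and $\psi_{j+1}$. By \eqref{cd} and \eqref{szego}, its kernel is
\[
\Big(u_j(x)\overline{u_j(y)}-e^{iT(x-y)}\overline{u_j(x)}u_j(y)\Big)\times
\begin{cases}i/x,&\delta_j>\delta_{j+1},\\-i/y,&\delta_j<\delta_{j+1},\end{cases}
\]
up to an error whose Hilbert--Schmidt norm is $o(1)(\delta_j\wedge\delta_{j+1})^{1/2}(\delta_j\vee\delta_{j+1})^{-1/2}$ as $\Lambda\to\infty$. There are at least two such indices. Let $\zeta$ be the product of the factors $\pm i$. Then
\begin{equation}\label{transfer}
\tr\prod_j\psi_j\Pi_j=\zeta\,\tr\prod_{\text{runs }\rho}\big(M_\rho\diag(1,-1)\big)+o(\Theta).
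\end{equation}
Here $M_\rho$ is the following $2\times2$ matrix. Let $\rho=\{j,\dots,j'\}$ have scale $\delta$. Put $\epsilon=1$ if the preceding run has a smaller scale and $\epsilon=0$ otherwise, and define $\epsilon'$ in the same way from the following run. The entries of $M_\rho$ are
\[
\big\langle\psi_j\Pi_j\cdots\Pi_{j'-1}\psi_{j'}\,x^{-\epsilon'}\xi',\;x^{-\epsilon}\xi\big\rangle,
\qquad\xi\in\{u_{j-1},\,e^{iTx}\bar u_{j-1}\},\quad\xi'\in\{u_{j'},\,e^{iTx}\bar u_{j'}\}.
\]

Call $\phi(x/\delta)e^{itx}$, with $\phi$ smooth and supported in $\{1\le|x|\le2\}$, a \emph{packet at time $t$}. Only finitely many profiles $\phi$ will occur, and they do not depend on $\lambda$. In a long run, $\psi_{j'}$ produces packets at some of the times $\pm\lambda/\delta$ and $T\pm\lambda/\delta$. By Lemma \ref{local}(c), each projection inside the run keeps the packets with $0<t<T$ and removes the others, with relative error $O(1/\lambda)$. Then $\psi_j$ shifts the times again. Packets whose times differ by at least $\lambda/\delta$ are orthogonal up to a relative error $O(1/\lambda)$. Therefore
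\[
M_\rho=\delta^{1-\epsilon-\epsilon'}\big(\diag(m_\rho,m_\rho')+O(1/\lambda)\big),\qquad
m_\rho=\frac1{2\pi}\int_\R\varphi^{|\rho|}\,x^{-\epsilon-\epsilon'}\,\bar u_{j-1}u_{j'}\,\dif x ,
\]
where $m_\rho'=0$ for a long run under (O), and $m_\rho'=\bar m_\rho$ in all other cases. The product of the factors $\delta^{1-\epsilon-\epsilon'}$ over all runs is $\Theta$.

Under (O) the phases $\bar u_{j-1}u_{j'}$ cancel around the cycle, so $\prod m_\rho>0$. Under (E) with two classes, $\epsilon+\epsilon'\in\{0,2\}$. Then $m_\rho$ is a positive multiple of $\cos(\pi(\alpha_{j-1}-\alpha_{j'})/4)$, which is positive. With two classes the number of runs is even. In each of our cases, the matrix trace in \eqref{transfer} is thus $\Theta\,(c_0\prod m_\rho+O(1/\lambda))$ with $c_0\in\{1,2\}$. This proves \eqref{oneconf}. We now fix $\lambda$ and $\Lambda$.

\textbf{Step 3.} We add up configurations. Let $S_0\subsetneq\dots\subsetneq S_m$ be maximizers of $\En$. Form the groups $G_0=S_0$, $G_l=S_l\setminus S_{l-1}$ for $1\le l\le m$, and $G_{m+1}=\Z_n\setminus S_m$. We claim that
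\begin{equation}\label{chain}
R_T^*\ge cT^\gamma(\log T)^m
\end{equation}
if at most two groups are nonempty, or if all $b_j<1$.

Give the group $G_l$ a scale $\eta_l$. Here $\eta_0=\Lambda^2/T$ and $\eta_{m+1}=\Lambda^{-2}$. For $1\le l\le m$, $\eta_l$ may be any power of $2$ with
\[
T^{(2l-1)/(2m+1)}\le T\eta_l\le T^{2l/(2m+1)} .
\]
The nonempty groups are the classes of Step 1. If there is only one, we make the index $1$ a class of its own and multiply its scale by $\Lambda$. If there are more than two, the first is a maximizer different from $\emptyset$ and $\Z_n$. None of its arcs is a single point $j$, since removing that point would increase $\En$ by $1-b_j>0$. So there is a long run. In all cases \eqref{oneconf} holds with choice (O) for large $T$. Counting the powers of each ratio $\eta_{l+1}/\eta_l$ gives
\[
\Theta(\bd)\prod_j\delta_j^{-b_j}\asymp\prod_{l=0}^m(\eta_{l+1}/\eta_l)^{\En(S_l)}\asymp T^\gamma .
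\]

Independently for each $l$ and each allowed value $\eta$ of $\eta_l$, choose signs $(\varepsilon_{j,\eta})_{j\in G_l}$ uniformly among those with product $1$. For $j\in G_l$ set
\[
g_j(x)=\sqrt{f_{j-1}(x)f_j(x)}\,\sum_\eta\varepsilon_{j,\eta}\,\delta_j^{-b_j}\varphi_j(x/\delta_j),
\]
where $\delta_j$ is the scale of $j$ when $\eta_l=\eta$. Then $|g_j|+|x||g_j'|\le Cw_{\beta_j,\tilde\beta_j}$. Expand $R_T$ by multilinearity and average over the signs. The product of the signs over a nonempty proper subset of a group has mean zero. So only the terms in which all members of each group use the same $\eta$ survive. There are at least $c(\log T)^m$ of them. Their main terms vanish, because different classes have disjoint supports. Hence the mean of $\operatorname{Re}(\bar\zeta R_T)$ is at least $cT^\gamma(\log T)^m$, which proves \eqref{chain}.

\textbf{Step 4.} For (1) take $m=0$, and use (E) in place of (O) to get real even symbols. For (2) take $m=\nu$. If \eqref{crit} fails, then either $\gamma>0$, or $\emptyset\subsetneq S$ is a chain of maximizers for some $S$. Such a chain has at most two nonempty groups. In both cases $R_T^*\to\infty$. The uniform boundedness principle for multilinear forms gives (3).\hfill$\Box$

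\medskip
\noindent{\bf Proof of Theorem \ref{BE}.}
For $p\ge2$, let $\tau_T^{(p)}$ be the trace \eqref{trace} with $n=2p$, all $f_j=f$, and $g_1,g_2$ in alternation. On $\R$, \eqref{infty} holds by \eqref{proper}.

Realize $X$ by applying the Fourier multiplier $\sqrt{g_1}$ to a real white noise. Let $K$ be the operator with kernel $k$. Then $Q_T$ is the double Wiener integral, with respect to that noise, of
\[
V=\sqrt{g_1}\,Kg_2K\sqrt{g_1}.
\]
This operator is real and symmetric in the time variables, since the symbols are real and even. On $\R$ we define $V$ as the Hilbert--Schmidt limit of the operators $V_N$ obtained by multiplying $\sqrt{g_1}$ and $g_2$ by $\chi(|x|/N)$. The limit exists because $\tr V_NV_{N'}\to\tau_T^{(2)}$ as $N,N'\to\infty$, by Proposition \ref{general}. The cumulants of $Q_T$ are $\kappa_p(Q_T)=2^{p-1}(p-1)!\,\tau_T^{(p)}$.

Put $\Delta=T^{-\min(1/2,1-2d)}$. Corollary \ref{cor} gives $\kappa_2(Q_T)=\sigma^2T(1+O(\Delta))$. By \eqref{genbound}, Lemma \ref{count} and \eqref{proper}, $\tau_T^{(p)}=O(T)$ if $pd<1$, and $\tau_T^{(p)}=O(T^{pd}\log T)$ otherwise. Hence the third and fourth cumulants of $F_T=Q_T/\sqrt{\kappa_2(Q_T)}$ are $O(\Delta)$.

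The optimal fourth moment theorem \cite{NP15} states that variables $F_T$ of unit variance in a fixed Wiener chaos, with $\kappa_4(F_T)\to0$, satisfy
\[
d_{\rm TV}(F_T,Z)\le C\max\big(|\kappa_3(F_T)|,\kappa_4(F_T)\big).
\]
Finally, $d_{\rm TV}(sZ,Z)\le C|s^2-1|$.\hfill$\Box$

\section{Appendix: asymptotic estimates}\label{app}

The first lemma treats symbols that live on one scale. Splitting an error into the contributions of the two endpoints is an idea of Widom \cite{Wid}. Computing a trace from the diagonal blocks relative to a projection is also a known device; see \cite{HLS}.

\begin{lemma}\label{local}
Let $A\ge2$ and $\delta>0$, with $\delta\le4$ on $\T$. Let $\psi,\psi_1,\dots,\psi_n$ be Lipschitz functions supported in $\{\delta/A\le|x|\le A\delta\}$, each satisfying $|\psi|+\delta|\psi'|\le1$. There are constants $A_0\ge2$ and $C$, depending only on $n,M,A$, such that the following hold for $T\delta\ge A_0$.
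\begin{itemize}
\item[(a)] $\big|\tr\prod_j\psi_j\Pi_j-T\int\prod_j\psi_j\,\dif\mu\big|\le C$.
\item[(b)] If $f_j$ and $\psi_j$ are fixed, the difference in \textup{(a)} converges as $T\to\infty$.
\item[(c)] Let $t\in\R$ and $\xi=\psi e^{itx}$. On $\T$ assume $A\delta<\pi$ and take $x\in(-\pi,\pi)$. Then
\[
\|\Pi_j\xi-1_{[0,T]}(t)\xi\|\le C\delta^{-1/2}/\dist(t,\{0,T\}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $P_s$ and $P_+$ be the projections of $L^2(\mu)$ onto the functions with spectrum in $[0,s)$ and in $[0,\infty)$. Write $P=P_T$ and $P^\perp=I-P$, and let $e_s$ be multiplication by $e^{isx}$. Let $\Pi=\Pi_j$ and $f=f_j$.

We first compare $\Pi$ with $P$. Put $\ell=1/(4A\delta)$, rounded up to an integer on $\T$. Fix an integer $p\ge M$, and set
\[
\omega(x)=\Big(\frac{\vs(x)}\delta\Big)^p\Big(\frac{1-e^{i\ell x}}{\ell\,\vs(x)}\Big)^{2p},\qquad
\omega_\pm=\omega\,\big(f/f(\delta)\big)^{\pm1/2},\qquad L=2p\ell\le C/\delta .
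\]
Choose $A_0$ so that $T>2L$. Since $|\omega|\le C\min(|x|/\delta,\delta/|x|)^p$, the functions $\omega_\pm$ are bounded by \eqref{poly}. On $I^*=\{\delta/2A\le|x|\le2A\delta\}$ they satisfy $|\omega_\pm|\ge c$ and $\delta|\omega_\pm'|\le C$. The spectrum of $\omega$ lies in $[0,L]$. So $\omega\Pc_{T-L}\subset\Pc_T$ and $\omega\Pc_T\subset\Pc_{T+L}$, that is,
\begin{equation}\label{sandwich}
\Pi^\perp\omega_+P_{T-L}=0,\qquad P_{T+L}^\perp\,\omega_-\Pi=0 .
\end{equation}

Part (c) is trivial if $\dist(t,\{0,T\})\le2L$. Otherwise we use \eqref{sandwich} in the form
\[
\Pi^\perp\xi=\Pi^\perp\omega_+P_{T-L}^\perp(\xi/\omega_+),\qquad
\Pi\xi=\Pi\,\bar\omega_-P_{T+L}(\xi/\bar\omega_-).
\]
By Plancherel's theorem, the part of $\phi e^{itx}$ with spectrum at distance at least $s$ from $t$ has norm at most $\|\phi'\|/s$. Apply this with $\phi=\psi/\omega_+$ if $t\in[0,T]$, and with $\phi=\psi/\bar\omega_-$ otherwise.

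For (a) and (b), take a real function $\chi$ supported in $I^*$, equal to $1$ on $\{\delta/A\le|x|\le A\delta\}$, with $|\chi|+\delta|\chi'|\le C$. Consider the operators
\begin{equation}\label{basic}
\chi(P_{T\pm L}-P),\qquad[\phi,P_s]\quad(s=T,\,T\pm L),
\end{equation}
where $\phi$ is supported in $I^*$ and $|\phi|+\delta|\phi'|\le C$. We have $P_s=P_+-e_sP_+e_s^*$, and
\[
\|[\phi,P_+]\|_{\rm HS}^2\le\|\phi\|\,\|\phi'\|\le C,\qquad
\|\chi(P_{T\pm L}-P)\|_{\rm HS}^2=L\|\chi\|^2\le C .
\]
So each operator \eqref{basic} has the form $Y_0+e_TY_1e_T^*$, where $Y_0,Y_1$ do not depend on $T$ and have Hilbert--Schmidt norm at most $C$.

By an \emph{edge operator} we mean a sum of boundedly many terms $UYU'$. Here $Y$ or its adjoint is of type \eqref{basic}, and $U,U'$ are products of boundedly many of the projections $P,P_{T\pm L},\Pi_j$ and of uniformly bounded multipliers independent of $T$. We show that the difference in (a) is a sum of boundedly many traces of products of two edge operators.

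By \eqref{sandwich}, the operators
\begin{align*}
\Pi^\perp\chi P&=\Pi^\perp\chi(P-P_{T-L})+\Pi^\perp\omega_+[\chi/\omega_+,P_{T-L}],\\
P^\perp\chi\Pi&=(P_{T+L}-P)\chi\Pi+[\chi/\omega_-,P_{T+L}]\,\omega_-\Pi
\end{align*}
are edge operators. Hence so are $\Pi\chi-\chi P=\Pi\chi P^\perp-\Pi^\perp\chi P$ and $B:=\chi(\Pi-P)\chi$. With the notation $|Y|^2=Y^*Y$,
\[
PBP=|P^\perp\chi P|^2-|\Pi^\perp\chi P|^2,\qquad
P^\perp BP^\perp=|\Pi\chi P^\perp|^2-|P\chi P^\perp|^2 .
\]
Now write the trace in (a) as $\tr\prod_j\psi_j(\chi\Pi_j\chi)$, and replace the trace class operators $\chi\Pi_j\chi$ by $\chi P\chi$ one at a time. Each replacement changes the trace by $\tr UB$, where $[P,U]$ is an edge operator. Both terms of
\[
\tr UB=\tr U(PBP+P^\perp BP^\perp)+\tr\,(P^\perp UP+PUP^\perp)B
\]
have the required form. Finally $\tr P\psi_1\cdots\psi_nP=T\int\prod_j\psi_j\,\dif\mu$, and
\[
P\psi_1\cdots\psi_nP-\prod_jP\psi_jP=\sum_{l=1}^{n-1}(P\psi_1\cdots\psi_lP^\perp)(P^\perp\psi_{l+1}P)\prod_{j>l+1}P\psi_jP
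\]
also has that form. This proves (a).

Let $U$ be one of the projections $P,P_{T\pm L},\Pi_j$. Both $U$ and $e_T^*Ue_T$ increase with $T$, and so converge strongly. It follows that every edge operator equals $Y_0+e_TY_1e_T^*+o(1)$ in Hilbert--Schmidt norm, with fixed $Y_0,Y_1$. In the trace of a product of two of them, the mixed terms tend to zero by the Riemann--Lebesgue lemma, and the other two terms are constant. This proves (b).
\end{proof}

The second lemma is a power counting argument, in the spirit of \cite{FT}.

\begin{lemma}\label{count}
Let $r_j\asymp w_{b_j,\tilde b_j}$, and on $\R$ assume \eqref{infty}. Then $Z_T\le CT^\gamma(\log T)^\nu$ for $T\ge2$.
\end{lemma}

\begin{proof}
In \eqref{Zsum} write $\delta_j=2^{-m_j}$, where $m_j\le K=\lfloor\log_2T\rfloor$. Then $\Theta=2^{-\frac12\sum_j|m_j-m_{j+1}|}$. Summing over level sets, we see that the term indexed by $(m_j)$ is comparable to
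\[
\prod_{l=1}^K2^{\En(\{j:\,m_j\ge l\})}\ \prod_{l\ge1}2^{\tilde\En(\{j:\,m_j\le-l\})}.
\]
The two nested sequences of sets determine $(m_j)$. A nested sequence is in turn determined by the number of times that each set occurs in it.

On $\R$, the sum of the second products is therefore at most $\prod_{S\ne\emptyset}(1-2^{\tilde\En(S)})^{-1}$, which is finite. On $\T$ that sum has boundedly many terms, since $m_j\ge-2$.

In the first sequence, fix the multiplicities of the sets with $\En(S)<\gamma$. The remaining places are filled by a chain of at most $\nu+1$ maximizers, which can be done in at most $C(K+1)^\nu$ ways. Hence the sum of the first products is at most
\[
C(K+1)^\nu\,2^{\gamma K}\prod_{S:\,\En(S)<\gamma}\big(1-2^{\En(S)-\gamma}\big)^{-1}.\qedhere
\]
\end{proof}

\end{document}
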